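# UNIFORM NONDEGENERACY OF RANDOM SEMIDEFINITE PROGRAMS WITH MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KSS-, AHO-, and KN-nondegeneracy conditions hold for almost all solvable semidefinite programs. This says nothing about integer data, nor about the margin by which they hold. We study both questions for random programs of order $n$ in which the number of constraints is a fraction, bounded away from 0 and 1, of $n(n+1)/2$. The constraint matrices have independent standardized entries that are Gaussian or bounded. The remaining data come from a fixed, well-conditioned, strictly feasible pair, and no solution is planted. We prove that, with probability at least $1-e^{-cn^2}$ for large $n$, the solution is unique and AHO- and KN-nondegenerate, and stays so under all data perturbations up to a relative size independent of $n$. If the feasible pair consists of identity matrices, we also obtain a semicircle law for the solution and an explicit limit for its rank, and we show that the margin of KSS-nondegeneracy tends to zero. The proofs rest on an exact formula for the distribution of the solution in the Gaussian case.

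**Key Words.** Semidefinite programs, Nondegeneracy conditions, Random matrices, Rank of solutions, Universality.

## 1 Introduction

Consider the semidefinite program

$$\min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0$$

in the space $\mathcal S^n$ of symmetric matrices, which has dimension $N=n(n+1)/2$. Writing $\mathcal AX:=(A_i\bullet X)_{i=1}^m$, its optimality conditions read

$$\mathcal A^T\lambda+S=C,\qquad \mathcal AX=b,\qquad X\succeq0,\ S\succeq0,\ XS=0.\tag{1}$$

Local convergence and sensitivity results for (1) commonly assume one of three nondegeneracy conditions, due to

- Kojima, Shida, and Shindoh [14] (KSS),
- Alizadeh, Haeberly, and Overton [2] (AHO),
- Kanzow and Nagel [13] (KN).

Flegel and Kanzow [9] proved that the last two are equivalent, and that the first amounts to either of them plus strict complementarity. For linearly independent $A_i$, Chan and Sun [7] showed that the AHO condition characterizes strong regularity.

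The usual justification for these assumptions is that they hold generically [2]. That theorem leaves three questions open. Do they typically hold for integer data, which form a null set? Do they hold with a margin that survives as $n$ grows? And which of the many ranks compatible with them actually occurs?

We answer these questions for the AHO and KN conditions in the following model. The number of constraints satisfies $\delta N\le m\le(1-\delta)N$ for a fixed $\delta>0$. The entries of $\mathcal A$ are independent, centered, of equal variance, and Gaussian or bounded. Finally, $b=\mathcal A\bar X$ and $C=\bar S$ for fixed, well-conditioned $\bar X,\bar S\succ0$. Section 2 contains the precise assumptions. Our main results are as follows.

- **Uniform nondegeneracy (Theorem 6.4).** With probability at least $1-e^{-cn^2}$ for large $n$, the solution is unique and AHO- and KN-nondegenerate. The same is true for every program within a fixed relative distance of the given one. This distance and the modulus of strong regularity are bounded independently of $n$.
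- **The spectrum and the rank (Theorem 7.1).** If $\bar X=\bar S=I$ and $m/N$ converges, the eigenvalues of $X^*$ and $S^*$ follow two rescaled pieces of a semicircle. For a unique $\varphi\in(0,\pi)$ we have, in probability,
$$\frac mN\to\frac8{3\pi}\int_0^\varphi\sin^4t\,dt,\qquad \frac{\operatorname{rank}X^*}{n}\to\frac2\pi\int_0^\varphi\sin^2t\,dt.\tag{2}$$
The margin of KSS-nondegeneracy tends to zero.

Thus the distinction made in [9], although it concerns a null set of data, describes the typical large instance of this model.

The closest earlier work on the distribution of solutions is by Amelunxen and Bürgisser [3]. For independent Gaussian $\mathcal A,b,C$ they express the rank distribution, studied numerically in [2], through curvature measures. Those programs are infeasible or unbounded with high probability unless $m/N\to1/2$, see [4]. Rank asymptotics for the $n$ constraints $X_{ii}=1$ with a random cost matrix appear in [21]. Ding and Udell [8] study regularity and conditioning of programs with low-rank solutions. Our model is a semidefinite version of one of Todd's models [18] for linear programs; see Xiong [20] for subgaussian linear programs with a planted solution. We are not aware of an earlier proof that the programs considered here are nondegenerate when the entries are discrete.

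The argument proceeds as follows. Section 3 introduces a quantitative form of the AHO condition and derives its deterministic consequences. The main difficulty in verifying it is that the solution depends on $\mathcal A$. We overcome this in Section 4 by computing, for Gaussian data, the joint distribution of the solution and the kernel of $\mathcal A$. The key term is the determinant of one of the matrices in the KN condition. The formula justifies treating the solution as planted, an idea familiar from random constraint satisfaction [1]. It also compares the solution with the projection of a Gaussian matrix, which is usually done through min-max inequalities [17]. Section 5 completes the Gaussian case. Section 6 passes to bounded entries, adapting the Lindeberg method of Korada and Montanari [15] and the hybrid matrices of Oymak and Tropp [16] to a system involving both $\mathcal A$ and $\mathcal A^T$. Section 7 proves the limit law.

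We identify $\mathcal S^n$ with $\mathbb R^N$ through the isometry svec, which multiplies off-diagonal entries by $\sqrt2$. The Euclidean or Frobenius norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_2$, and the nuclear norm is $\|\cdot\|_*$. We write $Z=Z_+-Z_-$ with $Z_\pm\succeq0$ and $Z_+Z_-=0$, and we put $N(j):=j(j+1)/2$. The Frobenius distance from $W\in\mathbb R^{n\times n}$ to the matrices of rank at most $k$ is $\varrho_k(W)$.

## 2 Preliminaries

This section fixes the model and collects the tools we need. Let $\delta,\theta\in(0,1]$ and $B\ge1$ be given. We assume:

**(A1)** $\delta N\le m\le(1-\delta)N$.

**(A2)** $b=\mathcal A\bar X$ and $C=\bar S$, where $\bar X,\bar S\succeq\theta I$ are deterministic and $\|\bar X\|,\|\bar S\|\le\sqrt n$.

**(A3)** The entries of the $m\times N$ matrix $\sqrt N\mathcal A$ are independent, with mean 0 and variance 1. Either all are normal (the *Gaussian case*) or all have modulus at most $B$ (the *bounded case*).

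Up to scaling, (A3) covers the integer matrices $A_i=R_i+R_i^T$, where the $R_i$ have independent uniform $\pm1$ entries.

The letters $c$ and $L$ denote small and large positive constants. They may change from line to line and depend on $\delta,\theta,B$ and on other parameters held fixed, but not on $n$ or $m$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cN}$ for $n\ge L$.

Substituting $X=Z_+$ and $S=Z_-$ turns (1) into the equation

$$F(Z,\lambda):=\big(\mathcal AZ_+-b,\ \mathcal A^T\lambda+Z_--C\big)=0.\tag{3}$$

We therefore also call $Z^*=X^*-S^*$ a solution. Under (A2) both the primal and the dual problem are strictly feasible, so a solution exists. Put

$$\mathcal N:=\ker\mathcal A,\qquad u=u(Z):=Z_+-\bar X,\qquad v=v(Z):=Z_--\bar S.$$

Then $Z$ is a solution if and only if $u\in\mathcal N$ and $v\in\mathcal N^\perp$. In that case $u\bullet v=0$, that is,

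$$Z_+\bullet\bar S+Z_-\bullet\bar X=\bar X\bullet\bar S.\tag{4}$$

Under (A2) this gives $\|Z\|_*\le n/\theta$, and hence

$$\|u\|_*+\|v\|_*\le3n/\theta.\tag{5}$$

A solution is *AHO-nondegenerate* if no nonzero $Y\in\mathcal N$ satisfies $YS^*=0$ and no nonzero $Y\in\mathcal N^\perp$ satisfies $YX^*=0$. About KN-nondegeneracy we need only that it is equivalent to this property [9, Theorem 5.6]. If $\mathcal A$ has full row rank, *KSS-nondegeneracy* means that

$$\begin{pmatrix}0&\mathcal A^T&I\\ \mathcal A&0&0\\ I\otimes_sS^*&0&I\otimes_sX^*\end{pmatrix}\tag{6}$$

is nonsingular, where $(I\otimes_sX)Y=(XY+YX)/2$. It implies $X^*+S^*\succ0$ [9, Lemma 3.3 and Theorem 3.4].

**Lemma 2.1** *Let $Y\in\mathcal S^n$, $k\ge0$, and let $P$ be an orthogonal projector in $\mathbb R^n$. Then $Y=U+V+E$ with $U,V,E\in\mathcal S^n$ satisfying*
$$UP=0,\qquad (I-P)V(I-P)=0,\qquad \operatorname{rank}V\le2k,\qquad \|E\|\le2\varrho_k(YP).$$
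*In particular, $U\bullet V=0$.*

**Proof.** Let $W$ be a matrix of rank at most $k$ nearest to $YP$. Replacing $W$ by $WP$, we may assume $W=WP$. Put $\mathcal L(W):=(I-P/2)W+W^T(I-P/2)$, and take $U=(I-P)Y(I-P)$, $V=\mathcal L(W)$, and $E=\mathcal L(YP-W)$. □

Let $G$ be a standard Gaussian vector. The *width* of a set $T$ is $\operatorname{wd}(T):=\mathbb E\sup_{y\in T}G\bullet y$. In $\mathcal S^n$ one has $\mathbb E\|G\|_2\le2\sqrt n$ for $n\ge3$. By Jensen's inequality, every orthogonal projector $\mathcal Q$ on $\mathcal S^n$ therefore satisfies

$$\operatorname{wd}\{\mathcal QV\mid \|V\|\le1,\ \operatorname{rank}V\le2\eta n\}\le\sqrt{2\eta n}\cdot2\sqrt n\le4\sqrt{\eta N}.\tag{7}$$

Besides Gaussian and spherical concentration and the Hanson–Wright inequality [19], we use the following known results.

**Lemma 2.2**

*(a) (Gordon [10].) Let $\Xi$ be a standard Gaussian $j\times N$ matrix, and let $T$ be a set of unit vectors. With probability at least $1-e^{-t^2/2}$,*
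$$\inf_{y\in T}\|\Xi y\|\ge\sqrt{j-1}-\operatorname{wd}(T)-t.$$
*If $j\le N$, all singular values of $\Xi$ lie within $\sqrt j+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.*

*(b) ([19, Theorems 4.4.5, 4.6.1, 8.7.1].) Let $\Xi$ be a $j\times l$ matrix with independent centered entries, each bounded by $B$ or normal with variance at most 1. Then $\|\Xi\|_2\le L(\sqrt j+\sqrt l+t)$ with probability at least $1-2e^{-t^2}$. For $T$ in the unit ball,*
$$\mathbb E\sup_{x\in T}\|\Xi x\|\le L\big(\operatorname{wd}(T)+\sqrt j\big).$$
*If all variances are 1 and $l\le j$, all singular values lie within $L(\sqrt l+t)$ of $\sqrt j$ with probability at least $1-2e^{-t^2}$.*

*(c) ([5, Theorem 6.7].) Let $f$ be a function of independent random variables, and let $f_i$ be its supremum over the $i$-th variable. If always $\sum_i(f_i-f)^2\le\sigma^2$, then $\mathbb P(f<\mathbb Ef-t)\le e^{-t^2/(2\sigma^2)}$.*

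## 3 Uniform Nondegeneracy

We strengthen the AHO condition in two ways: small eigenvalues are treated as zero, and corrections of low rank are allowed. Everything in this section is deterministic.

**Definition 3.1** *Let $K\ge1$ and $Z\in\mathcal S^n$. Let $P_+$ and $P_-$ be the spectral projectors of $Z$ for the eigenvalues above $1/K$ and below $-1/K$, respectively. The pair $(\mathcal A,Z)$ is called* $K$-nondegenerate *if $\|\mathcal A\|_2\le K$, $\|Z\|\le K\sqrt n$, and*

$$\|Y\|\le K\big(\|\mathcal AY\|+\varrho_{n/K}(YP_-)\big)\qquad\forall\,Y\in\mathcal S^n,\tag{8}$$

$$\|y\|\le K\varrho_{n/K}\big((\mathcal A^Ty)P_+\big)\qquad\forall\,y\in\mathbb R^m.\tag{9}$$

The property persists when $K$ is increased. At a solution it implies AHO-nondegeneracy and linear independence of the $A_i$. We first show that it is stable.

**Lemma 3.2** *Let $(\mathcal A,Z)$ be $K$-nondegenerate. If $\|\mathcal A'-\mathcal A\|_2\le1/(4K)$ and $\|Z'-Z\|\le\sqrt n/(12K^4)$, then $(\mathcal A',Z')$ is $2K$-nondegenerate.*

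**Proof.** Let $P'_\pm$ be the projectors of $Z'$ for the threshold $1/(2K)$. In terms of orthonormal eigenvectors,
$$\|Z'-Z\|^2=\sum_{i,j}(z_i'-z_j)^2(q_j^Tq_i')^2.$$
Hence $\|(I-P_\pm')P_\pm\|\le2K\|Z'-Z\|\le\sqrt n/(6K^3)$. So $(I-P'_\pm)P_\pm$ has at most $n/(2K)$ singular values above $1/(4K^2)$. Splitting $YP_\pm=YP_\pm'P_\pm+Y(I-P_\pm')P_\pm$ gives
$$\varrho_{n/K}(YP_\pm)\le\varrho_{n/(2K)}(YP'_\pm)+\|Y\|/(4K^2).$$
Insert this into (8) and (9), and then replace $\mathcal A$ by $\mathcal A'$. Each of the two steps adds at most a quarter of the left-hand side to the right-hand side. □

The next result is an error bound. It requires neither strict complementarity nor that $Z$ be a solution.

**Lemma 3.3** *Let $(\mathcal A,Z)$ be $K$-nondegenerate, and let $\|Z'\|\le R\sqrt n$ with $R\ge1$. Then, for all $\lambda,\lambda'$,*
$$\|(Z',\lambda')-(Z,\lambda)\|\le24RK^6\,\|F(Z',\lambda')-F(Z,\lambda)\|.$$

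**Proof.** Denote the left-hand side by $e$. Put $\Delta X=Z'_+-Z_+$, $\Delta S=Z'_--Z_-$, and $\Delta\lambda=\lambda'-\lambda$. Let $f_1=\mathcal A\Delta X$, $f_2=\mathcal A^T\Delta\lambda+\Delta S$, and $f=\|(f_1,f_2)\|$. Since $\|\Delta X\|\le\|Z'-Z\|$,
$$g:=Z'_+\bullet Z_-+Z_+\bullet Z'_-=-\Delta X\bullet\Delta S=\Delta\lambda^Tf_1-\Delta X\bullet f_2\le ef.$$

At most $n/K$ eigenvalues of $Z'_+$ exceed $R\sqrt K$. Deleting them leaves a matrix $W$ with $W^2\preceq R\sqrt KZ_+'$. Since $\Delta XP_-=Z'_+P_-$ and $P_-\preceq KZ_-$, we get
$$\varrho_{n/K}(\Delta XP_-)^2\le W^2\bullet P_-\le RK^{3/2}g=:h^2.$$
In the same way, $\varrho_{n/K}(\Delta SP_+)\le h$.

Now (8) and (9) give $\|\Delta X\|,\|\Delta\lambda\|\le K(f+h)$. Also $\|\Delta S\|\le f+K\|\Delta\lambda\|$. Therefore
$$e\le4K^2(f+h)\le4K^2f+e/2+8RK^{11/2}f,$$
which proves the claim. □

**Theorem 3.4** *Let $(Z^*,\lambda^*)$ solve (3), let $\|C\|\le\sqrt n$, and let $(\mathcal A,Z^*)$ be $K$-nondegenerate. There are $c,r,\kappa>0$, depending only on $K$, such that the following statements hold for all data with*

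$$\|\mathcal A'-\mathcal A\|_2\le c,\qquad\|b'-b\|\le c\sqrt n,\qquad\|C'-C\|\le c\sqrt n.\tag{10}$$

*(a) The corresponding map $F'$ is injective on the ball of radius $r\sqrt n$ around $(Z^*,\lambda^*)$, and its inverse there is $\kappa$-Lipschitz.*

*(b) The perturbed program has exactly one solution. It lies in this ball and is AHO- and KN-nondegenerate.*

**Proof.** Take $r=1/(12K^4)$ and $c\le1/(4K)$. By Lemma 3.2, $(\mathcal A',Z)$ is $2K$-nondegenerate throughout the ball. Lemma 3.3 gives (a) with $\kappa=24(2K)^7$.

By (a) and invariance of domain, the image of the ball contains all points at distance less than $r\sqrt n/\kappa$ from $F'(Z^*,\lambda^*)$. From (9) we have $\|\lambda^*\|\le K\|C-S^*\|\le2K^2\sqrt n$, so $\|F'(Z^*,\lambda^*)\|\le5K^2c\sqrt n$. For small $c$, the ball thus contains a zero of $F'$. This zero is $2K$-nondegenerate, and it is the only one by Lemma 3.3 with arbitrary $R$. □

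As an application, consider the primal-dual hybrid gradient method [6], started at $(X^0,\lambda^0)=0$:

$$X^{\ell+1}=(X^\ell-C+\mathcal A^T\lambda^\ell)_+,\qquad\lambda^{\ell+1}=\lambda^\ell+\tfrac1{4K^2}\big(b-\mathcal A(2X^{\ell+1}-X^\ell)\big).\tag{11}$$

It is well known that an error bound makes this method converge linearly, see, e.g., [12]. We record how the constants behave.

**Corollary 3.5** *Under the assumptions of Theorem 3.4, $\|(X^\ell,\lambda^\ell)-(X^*,\lambda^*)\|\le L(1-c)^\ell\sqrt n$ for all $\ell$, where $c,L$ depend only on $K$.*

**Proof.** Iteration (11) is a proximal point method [11] for the squared norm $\|X\|^2+2\lambda^T\mathcal AX+4K^2\|\lambda\|^2$. This norm is equivalent to the Euclidean one, with constants depending only on $K$. In it, the errors $e_\ell$ and step lengths $s_\ell$ satisfy $e_{\ell+1}^2\le e_\ell^2-s_\ell^2$.

Hence $Z^{\ell+1}:=X^\ell-C+\mathcal A^T\lambda^\ell$ has norm at most $L\sqrt n$. By (11), $\|F(Z^{\ell+1},\lambda^\ell)\|\le Ls_\ell$. Lemma 3.3 yields $e_{\ell+1}\le Ls_\ell$, so $(1+L^{-2})e_{\ell+1}^2\le e_\ell^2$. □

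## 4 The Distribution of the Solution

In this section $\mathcal A$ is Gaussian, while $1\le m\le N-1$ and $\bar X,\bar S\succ0$ are arbitrary. Then $\mathcal N$ is uniformly distributed on the Grassmann manifold $\mathbf G$ of subspaces of codimension $m$. Let $\Pi$ and $\Pi^\perp$ be the projectors onto $\mathcal N$ and $\mathcal N^\perp$. The solutions are the zeros of $Z\mapsto\Pi^\perp u-\Pi v$. We put
$$\bar Z:=\bar X-\bar S,\qquad w:=u-v=Z-\bar Z.$$

At a nonsingular $Z$ with eigenvalues $z_i$, the map $Z\mapsto Z_+$ is smooth. Its derivative $D=D(Z)$ is symmetric, with one eigenvalue for each unordered pair $\{i,j\}$. This eigenvalue is 1 if $z_i,z_j>0$, it is 0 if $z_i,z_j<0$, and it is $z_i/(z_i-z_j)$ if $z_i>0>z_j$. The derivative of $\Pi^\perp u-\Pi v$ is
$$M=\Pi^\perp D+\Pi(I-D).$$
This is a reduced form of the KN system in [9, Definition 5.1], with $\Sigma_+$ and $\Sigma_-$ holding the eigenvalues of $D$ and $I-D$.

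Work in an eigenbasis of $D$, with eigenvalues $d_1,\dots,d_N$. Let $O$ have orthonormal rows spanning $\mathcal N^\perp$, and let $O_J$ consist of its columns indexed by $J$. Laplace expansion and the identity for complementary minors of an orthogonal matrix give

$$\det M=\sum_{|J|=m}(\det O_J)^2\prod_{j\in J}d_j\prod_{j\notin J}(1-d_j)\ \ge0.\tag{12}$$

Let $\mathcal H$ be the set of all $Z$ satisfying (4) and $u,v\ne0$. For $Z\in\mathcal H$, the set
$$\mathbf G_Z:=\{\mathcal N\in\mathbf G\mid u\in\mathcal N,\ v\in\mathcal N^\perp\}$$
is a copy of the Grassmann manifold of $(m-1)$-dimensional subspaces of $\mathbb R^{N-2}$. Its dimension is $\dim\mathbf G-(N-1)$.

A tangent vector to $\mathbf G$ is a linear map $T:\mathcal N\to\mathcal N^\perp$, measured in the Frobenius norm. It changes $\Pi$ by $T+T^T$. Differentiating $\Pi^\perp u-\Pi v=0$ therefore gives

$$M\,\Delta Z=Tu+T^Tv.\tag{13}$$

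Choose orthonormal bases of $\mathcal N$ and $\mathcal N^\perp$ beginning with $\hat u=u/\|u\|$ and $\hat v=v/\|v\|$. In these bases one reads off the following facts about the map $T\mapsto Tu+T^Tv$. Its kernel is the tangent space of $\mathbf G_Z$, its range is $w^\perp$, and its nonzero singular values are

$$\|u\|\ \ (m-1\text{ times}),\qquad\|v\|\ \ (N-m-1\text{ times}),\qquad\|w\|\ \ (\text{once}).\tag{14}$$

Also, $M^Tw=(I-D)u-Dv$ is the gradient of $-u\bullet v$.

**Lemma 4.1** *For all $\mathcal N$ in an open subset $\mathbf G'\subseteq\mathbf G$ of full measure, the solution $Z^*$ is unique, it belongs to $\mathcal H$, and both $Z^*$ and $M$ are nonsingular.*

**Proof.** If $u=0$ at a solution, then $Z_-=0$ and so $\bar S\in\mathcal N^\perp$. This has probability zero, and the same applies to $v=0$.

The left-hand side of (4) is positively homogeneous, and it is positive for $Z\neq0$. Hence the nonsingular matrices in $\mathcal H$ form a smooth hypersurface, and the singular ones form a semialgebraic set of dimension at most $N-2$. The union of the $\mathbf G_Z$ over the singular $Z\in\mathcal H$ has dimension less than $\dim\mathbf G$, so it is a null set.

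The pairs $(Z,\mathcal N)$ with $Z\in\mathcal H$ nonsingular and $\mathcal N\in\mathbf G_Z$ form a smooth fibre bundle of dimension $\dim\mathbf G$. By Sard's theorem, almost every $\mathcal N$ is a regular value of its projection to $\mathbf G$. Suppose that $M\Delta Z=0$ at a pair above such an $\mathcal N$. Then $\Delta Z\perp M^Tw$, so $\Delta Z$ is tangent to $\mathcal H$ and lifts to a tangent vector $(\Delta Z,T)$ of the bundle. By (13), $T$ is tangent to $\mathbf G_Z$. Thus $(\Delta Z,0)$ is also tangent to the bundle, and regularity forces $\Delta Z=0$.

So $M$ is nonsingular and the solution is isolated. It is unique because the solution set is convex. Openness follows from the implicit function theorem. □

For nonsingular $Z\in\mathcal H$, define $\vartheta\in(0,\pi/2)$ and $\chi\ge0$ by
$$\tan\vartheta=\frac{\|v\|}{\|u\|},\qquad\chi=\frac{u\bullet(I-D)u+v\bullet Dv}{\|w\|^2}.$$
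For $\mathcal N\in\mathbf G_Z$ we have $\chi=w\bullet Mw/\|w\|^2$, and $\chi=0$ implies $M^Tw=0$.

Let $\Omega$ be the set of directions $\omega=w/\|w\|$ of those nonsingular $Z\in\mathcal H$ for which $\chi>0$. Each $\omega\in\Omega$ determines its $Z$. Indeed, $u+v=|Z|-\bar X-\bar S$ is 1-Lipschitz in $Z$, so $r-\|u+v\|$ is nondecreasing along the ray $\bar Z+r\omega$. Its zeros are the zeros of $u\bullet v$, and they form an interval. At the given $Z$, the derivative of $u\bullet v$ along the ray is $-r\chi\ne0$. So the interval is a single point.

We may therefore regard $Z,D,\vartheta,\chi$ as functions of $\omega\in\Omega$. Let $d\omega$ be the uniform probability measure on the unit sphere. Let $\mathbb E_Z$ and $\mathbb P_Z$ refer to the uniform distribution on $\mathbf G_Z$.

**Theorem 4.2** *Let $\omega^*=(Z^*-\bar Z)/\|Z^*-\bar Z\|$. For every measurable $g\ge0$,*
$$\mathbb E\,g(\omega^*,\mathcal N)=\gamma_{N,m}\int_\Omega\frac{\mathbb E_Z[g(\omega,\mathcal N)\det M]}{\chi\,\cos^{m-1}\vartheta\,\sin^{N-m-1}\vartheta}\,d\omega,\qquad\gamma_{N,m}=\frac{2\sqrt\pi\,\Gamma(\frac{N-1}2)}{\Gamma(\frac m2)\Gamma(\frac{N-m}2)}.$$

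**Proof.** The map $\mathcal N\mapsto\omega^*$ is smooth on $\mathbf G'$ and takes values in $\Omega$. Its fibre over $\omega$ is $\{\mathcal N\in\mathbf G_Z\mid\det M\ne0\}$. By (13), its derivative sends $T$ to the projection of $M^{-1}(Tu+T^Tv)/\|w\|$ onto $w^\perp$.

By Cramer's rule, the compression of $M^{-1}$ to $w^\perp$ has determinant $\chi/\det M$. Together with (14), this shows that the normal Jacobian of the map is
$$\chi\cos^{m-1}\vartheta\,\sin^{N-m-1}\vartheta\,/\det M.$$

The coarea formula now gives the assertion with the constant $s_N\operatorname{vol}\mathbf G_Z/\operatorname{vol}\mathbf G$, where $s_j=2\pi^{j/2}/\Gamma(j/2)$. Since
$$\operatorname{vol}\mathbf G=\frac{s_1\cdots s_N}{(s_1\cdots s_m)(s_1\cdots s_{N-m})},$$
this constant equals $s_ms_{N-m}/s_{N-1}=\gamma_{N,m}$. □

Call $\omega\in\Omega$ *balanced* if $\big|\log\big(\frac m{N-m}\tan^2\vartheta\big)\big|\le1/N$. For such directions the exponentially large factors in Theorem 4.2 cancel.

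**Corollary 4.3**

*(a) At a balanced $\omega$, the density of $\omega^*$ is at most $LN^2\exp\big(-2(\operatorname{tr}D-m)^2/N\big)$, where $L$ is an absolute constant.*

*(b) For every measurable $\mathcal E\subseteq\mathbf G_Z$, we have $\mathbb P(\mathcal N\in\mathcal E\mid Z^*=Z)\le N\,\mathbb P_Z(\mathcal E)^{1/2}$.*

**Proof.** (a) Complete $\hat v,\hat u$ by a uniformly random orthonormal system $e_3,\dots,e_N$. For $t>0$, consider the matrix with rows
$$\hat v^TD,\qquad\hat u^T(I-D),\qquad e_j^T(I-D+tD)\quad(j\ge3).$$
Expand its determinant multilinearly in the last $N-2$ rows. Up to a common sign, the result is the sum, over $J\subseteq\{3,\dots,N\}$, of $t^{|J|}\det M$ for $\mathcal N^\perp=\operatorname{span}\{\hat v,e_j\ (j\in J)\}$. All terms are nonnegative by (12).

On the other hand, we can factor out $I-D+tD$ on the right. With $D_t=tD(I-D+tD)^{-1}$, this gives
$$t^m\binom{N-2}{m-1}\mathbb E_Z\det M\le\det(I-D+tD)\Big[(\hat v\bullet D_t\hat v)\big(\hat u\bullet(I-D_t)\hat u\big)+(\hat u\bullet D_t\hat v)^2\Big].$$
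By the Cauchy–Schwarz inequality and $\hat u\perp\hat v$, the bracket is at most $2\min\{\hat v\bullet D_t\hat v,\ \hat u\bullet(I-D_t)\hat u\}$.

Take $t=e^s$ with $s=4(m-\operatorname{tr}D)/N\in[-4,4]$. Then $D_t\preceq e^4D$ and $I-D_t\preceq e^4(I-D)$, so the bracket is at most $2e^4\chi$. Hoeffding's lemma, $\log(1-d+e^sd)\le sd+s^2/8$, gives
$$t^{-m}\det(I-D+tD)\le\exp\big(-2(\operatorname{tr}D-m)^2/N\big).$$

Finally, put $H=N^N/(m^m(N-m)^{N-m})$. Stirling's formula gives $\gamma_{N,m}\le LH^{1/2}$ and $\binom{N-2}{m-1}\ge H/(LN^2)$. Balancedness gives $\cos^m\vartheta\,\sin^{N-m}\vartheta\ge(eH)^{-1/2}$. Inserting these bounds into Theorem 4.2 proves (a).

(b) By Theorem 4.2, the conditional density of $\mathcal N$ on $\mathbf G_Z$ is $\det M/\mathbb E_Z\det M$. It suffices to bound its $L^2$-norm by $N$.

In (12), let $O$ consist of $\hat v$ and a uniformly random orthonormal frame $O'$ of $j=m-1$ vectors in $\{u,v\}^\perp$. Use column operations to clear all but one entry of the first row of $O_J$. This shows that $\det O_J$ is a constant times $\det(O'Y)$ for a fixed matrix $Y$. By rotational invariance, it is distributed as a constant times a fixed $j\times j$ minor $\zeta$ of a uniform frame in $\mathbb R^{N-2}$.

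The corresponding minor of a Gaussian matrix is $\zeta$ times an independent factor. It has second moment $j!$ and fourth moment $j!(j+2)!/2$. Hence
$$\mathbb E\zeta^4\le\tfrac12(j+1)(j+2)(\mathbb E\zeta^2)^2\le N^2(\mathbb E\zeta^2)^2.$$
The coefficients in (12) are nonnegative, so Minkowski's inequality completes the proof. □

## 5 The Gaussian Case

Throughout this section, (A1)–(A3) hold in the Gaussian case. We write $p=\operatorname{rank}X^*$ and $q=\operatorname{rank}S^*$, and we evaluate $u,v$ at $Z^*$.

**Lemma 5.1** *There is a constant $R$ such that, w.o.p., $p,q\ge\delta n/2$ and $\sqrt n/R\le\|u\|,\|v\|\le R\sqrt n$.*

**Proof.** Every $Y\in\mathcal N$ with $YS^*=0$ lies in the kernel of $M$. Lemma 4.1 therefore gives $N(p)\le m$ and $p+q=n$. Thus $p/n\le\sqrt{m/N}\le1-\delta/2$, so $q\ge\delta n/2$. Compressing $u$ to the range of $S^*$ shows that $\|u\|\ge\theta\sqrt q$. The lower bounds for $p$ and $\|v\|$ follow symmetrically.

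The unit vectors with $\|Y\|_*\le\sqrt{\delta n}/8$ form a set of width at most $\sqrt{\delta N}/2$. Each of $\mathcal N$ and $\mathcal N^\perp$ is distributed as the kernel of a Gaussian matrix with at least $\delta N$ rows. By Lemma 2.2(a), both miss this set w.o.p. The upper bounds now follow from (5). □

Replacing $\bar S$ by $\tau\bar S$ replaces the solution by
$$Z_\tau:=X^*-\tau S^*=\bar X-\tau\bar S+r_\tau\omega_\tau,\qquad r_\tau>0,\quad\|\omega_\tau\|=1.$$
It also multiplies $\tan\vartheta$ by $\tau$. We can therefore select $\tau\in\{e^{j/N}\mid j\in\mathbb Z\}$ so that $\omega_\tau$ is balanced for the pair $(\bar X,\tau\bar S)$.

On the event $\mathcal E_0$ of Lemma 5.1, both $\tau$ and $r_\tau/\sqrt n$ lie in $[1/R_1,R_1]$ for a constant $R_1$. So $\tau$ takes at most $LN$ values. Apply Corollary 4.3(a) to each of them. For deterministic subsets $\mathcal B_\tau$ of the sphere and $\mu>0$, we obtain

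$$\mathbb P(\mathcal E_0,\ \omega_\tau\in\mathcal B_\tau)\le LN^3\max_\tau\int_{\mathcal B_\tau}d\omega,\tag{15}$$

$$\mathbb P\big(\mathcal E_0,\ |\operatorname{tr}D(Z_\tau)-m|>\mu N\big)\le LN^3e^{-2\mu^2N}.\tag{16}$$

**Lemma 5.2** *For every $\eta>0$ there is $\varepsilon>0$ such that, w.o.p., each of $Z_\tau$ and $Z^*$ has at most $\eta n$ eigenvalues in $[-\varepsilon,\varepsilon]$.*

**Proof.** Since $\tau\in[1/R_1,R_1]$, it suffices to treat $Z_\tau$. A uniform direction has the form $G/\|G\|$, and $\frac12\le\|G\|/\sqrt N\le2$ w.o.p. By (15), it is enough to prove the claim for
$$W_\sigma=W_0+\sigma\sqrt{n/N}\,G,$$
with $W_0$ arbitrary and fixed, simultaneously for all $\sigma\in[1/(2R_1),2R_1]$.

Fix $\sigma$, and let $k$ count the eigenvalues of $W_\sigma$ in $(-2\varepsilon,2\varepsilon)$. Let $f$ be the projection of $\mathbb R$ onto $[-2\varepsilon,2\varepsilon]$. The associated matrix function is Lipschitz. Its divergence is the sum of the divided differences of $f$ over unordered pairs of eigenvalues, which is at least $k^2/2$. Gaussian integration by parts gives
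$$\sigma\sqrt{n/N}\ \mathbb Ek^2/2\le\mathbb E\,[G\bullet f(W_\sigma)]\le2\varepsilon\sqrt{nN}.$$
Thus $\mathbb Ek\le n\sqrt{8\varepsilon R_1}\le\eta n/3$ for small $\varepsilon$.

Let $g$ be the piecewise linear function that equals 1 on $[-\varepsilon,\varepsilon]$ and 0 outside $(-2\varepsilon,2\varepsilon)$. Then $n^{-1}\operatorname{tr}g(W_\sigma)$ has mean at most $\eta/3$ and is $\sigma/(\varepsilon\sqrt N)$-Lipschitz in $G$. Hence it is at most $2\eta/3$ w.o.p. When $\|G\|\le2\sqrt N$, it is also $2/\varepsilon$-Lipschitz in $\sigma$. A union bound over a grid of mesh $\varepsilon\eta/6$ finishes the proof. □

We next show that the rank inequalities $N(p)\le m$ and $N(q)\le N-m$ hold with room to spare. The reason is that many eigenvalues of $D$ lie strictly between 0 and 1.

**Lemma 5.3** *There is a constant $\mu>0$ such that, w.o.p., $N(p)\le m-\mu N$ and $N(q)\le N-m-\mu N$.*

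**Proof.** Apply Lemma 5.2 with $\eta=\delta/8$. Since $\|Z_\tau\|\le L\sqrt n$, at most $\delta n/8$ eigenvalues of $Z_\tau$ exceed a suitable constant $L_1$ in modulus. By Lemma 5.1, at least $\delta n/4$ eigenvalues of each sign therefore have modulus in $[\varepsilon,L_1]$.

Each pair of these with opposite signs contributes an eigenvalue $d$ of $D(Z_\tau)$ with $\min\{d,1-d\}\ge\varepsilon/(2L_1)$. For $\mu=\delta^2\varepsilon/(64L_1)$, it follows that
$$N(p)+2\mu N\le\operatorname{tr}D(Z_\tau)\le N-N(q)-2\mu N.$$
Now use (16). □

**Theorem 5.4** *In the Gaussian case there is $K=K(\delta,\theta)$ such that $(\mathcal A,Z^*)$ is $K$-nondegenerate w.o.p.*

**Proof.** Put $R_2=1+2R/(\theta\sqrt\delta)$. Choose $\eta\le\min\{\delta/12,\mu/8\}$ with $4R_2\sqrt\eta\le\mu/10$, and take $\varepsilon$ from Lemma 5.2. Fix a value $Z$ of $Z^*$ for which the conclusions of Lemmas 5.1–5.3 about $Z^*$ hold.

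Let $P$ be the spectral projector of $Z$ for the eigenvalues below $-\varepsilon$, and put
$$\mathcal U=\{U\in\mathcal S^n\mid UP=0\},\qquad\mathcal C=\{U+V\mid U\in\mathcal U,\ V\in\mathcal U^\perp,\ \operatorname{rank}V\le2\eta n\}.$$
We have $\operatorname{rank}P\ge q-\eta n$. Hence, for large $n$,
$$\dim\mathcal U+1\le N(p)+2\eta N+1\le m-\mu N/2.$$

Every subspace in $\mathbf G_Z$ contains $u$, so we first separate $u$ from $\mathcal C$. Let $Y=U+V\in\mathcal C$ and $y=Y-su$. Then $PyP=PVP+sP\bar XP$. By the Eckart–Young theorem,
$$\|y\|\ge|s|\theta\sqrt{q-3\eta n}\ge|s|\theta\sqrt{\delta n}/2.$$
Consequently,

$$\|V\|\le\|Y\|\le R_2\|y\|.\tag{17}$$

Let $T$ be the set of unit vectors in $(\mathcal C+\mathbb Ru)\cap u^\perp$, and let $\mathcal Q$ project onto $\mathcal U+\mathbb Ru$. Each $y\in T$ has the form $\mathcal Qy+(I-\mathcal Q)V$. So (7) and (17) give
$$\operatorname{wd}(T)\le\sqrt{m-\mu N/2}+4R_2\sqrt{\eta N}\le\sqrt{m-2}-\mu\sqrt N/10$$
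for large $n$.

Under $\mathbb P_Z$, the space $\mathcal N^\perp$ is spanned by $v$ and the projections onto $u^\perp$ of the rows of a standard Gaussian $(m-1)\times N$ matrix $\Xi$. By Lemma 2.2(a), w.o.p. we have $\|\Xi\|_2\le3\sqrt N$ and $\|\Xi y\|\ge\mu\sqrt N/20$ on $T$. Let $Y\in\mathcal C$, and let $y$ be its projection onto $u^\perp$. Then
$$\|\Pi^\perp Y\|\ge\frac{\|\Xi y\|}{\|\Xi\|_2}\ge\frac{\mu}{60R_2}\|Y\|.$$

By Corollary 4.3(b), this lower bound for $\|\Pi^\perp Y\|$ on $\mathcal C$ also holds w.o.p. conditionally on $Z^*=Z$. Lemma 2.1 extends it to
$$\|Y\|\le L\big(\|\Pi^\perp Y\|+\varrho_{\eta n}(YP)\big)\qquad\forall\,Y\in\mathcal S^n.$$
Exchanging the primal and dual problems gives the same inequality with $\Pi$ and the projector for the eigenvalues above $\varepsilon$. The singular values of $\mathcal A$ lie in $[\delta/4,3]$ w.o.p. Hence (8) and (9) hold for a large constant $K$. □

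## 6 The Bounded Case

Now let $\mathcal A$ have bounded entries. A failure of Definition 3.1 is witnessed by a few vectors that nearly solve linear equations in $\mathcal A$ and $\mathcal A^T$. We show that the absence of such witnesses can be transferred from the Gaussian case.

For a tuple $\xi=(x_1,y_1,s_1;x_2,y_2,s_2)$ with $x_l,s_l\in\mathbb R^N$ and $y_l\in\mathbb R^m$, and for a set $T$ of tuples, put
$$h(\mathcal A,\xi)=\sum_{l=1}^2\big(\|\mathcal Ax_l\|^2+\|\mathcal A^Ty_l+s_l\|^2\big),\qquad H_T(\mathcal A)=\inf_{\xi\in T}h(\mathcal A,\xi).$$
For index sets $\mathcal I,\mathcal J$, the *hybrid matrix* $\mathcal A^{\mathcal I\mathcal J}$ agrees with $\mathcal A$ in the rows $\mathcal I$ and in the columns $\mathcal J$. Its other entries are independent centered normal variables of variance $1/N$.

**Lemma 6.1** *Fix $R\ge1$ and $\gamma,\varepsilon\in(0,1)$. Let $T$ be a deterministic set of tuples of norm at most $R$. Suppose that $\mathbb P\big(H_T(\mathcal A^{\mathcal I\mathcal J})\ge\gamma\big)\ge\frac12$ whenever $|\mathcal I|,|\mathcal J|\le\varepsilon N$. Then $H_T(\mathcal A)\ge\gamma/8$ w.o.p.*

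**Proof.** Write $r_l=\mathcal Ax_l$ and $r'_l=\mathcal A^Ty_l+s_l$. Let $x(j)\in\mathbb R^2$ collect the $j$-th coordinates of $x_1,x_2$. Define $s(j),r'(j),y(i),r(i)$ in the same way.

For a large constant $\Lambda$, partition $T$ according to the sets
$$\mathcal I=\{i\mid\|y(i)\|^2>\Lambda^2/N\},\qquad\mathcal J=\{j\mid\|x(j)\|^2+\|s(j)\|^2>\Lambda^2/N\}.$$
Both have at most $R^2N/\Lambda^2\le\varepsilon N$ elements. Fix a nonempty class, and let $H$ be the minimum of $h$ over its closure. By assumption, $\mathbb EH(\mathcal A^{\mathcal I\mathcal J})\ge\gamma/2$.

*Step 1: Smoothing.* Take a $\zeta$-net $T'$ of the class with $|T'|\le(3R/\zeta)^{6N}$, and put
$$f=-\frac1{\beta N}\log\sum_{\xi\in T'}e^{-\beta Nh(\cdot,\xi)}.$$
Then
$$|f-H|\le6\beta^{-1}\log(3R/\zeta)+L\zeta(1+\|\mathcal A\|_2^2).$$
Fix $\zeta$ and then $\beta$ so that $\mathbb E|f-H|\le\gamma/16$ for both $\mathcal A$ and $\mathcal A^{\mathcal I\mathcal J}$. Let $\langle\cdot\rangle$ denote the average over $T'$ with weights proportional to $e^{-\beta Nh}$.

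*Step 2: Residual moments.* In this step, let $\sqrt N\mathcal A$ be any matrix as in Lemma 2.2(b). We claim that, for large $N$,

$$\mathbb E\langle\|r(i)\|^6\rangle+\mathbb E\langle\|r'(j)\|^6\rangle\le LN^{-3}\qquad(i\notin\mathcal I,\ j\notin\mathcal J).\tag{18}$$

Let $a^T$ be row $i$ of $\mathcal A$. Mark with a circle the quantities obtained by setting this row to zero; they are independent of $a$. Then $Nh=Nh^\circ+N\|r(i)\|^2+W$, where
$$W=2N\sum_l(y_l)_i\,a^T(r_l')^\circ+N\|y(i)\|^2\|a\|^2.$$
Reweighting by a decreasing function of $\|r(i)\|$ cannot increase the average of $\|r(i)\|^6$. Together with Jensen's inequality, this gives
$$\langle\|r(i)\|^6\rangle\le\frac{\langle\|r(i)\|^6e^{-\beta W}\rangle^\circ}{\langle e^{-\beta W}\rangle^\circ}\le\langle\|r(i)\|^6e^{-\beta W}\rangle^\circ\,\langle e^{\beta W}\rangle^\circ.$$

Here $\sqrt N\|y(i)\|\le\Lambda$ and $\|(r_l')^\circ\|\le R(1+\|\mathcal A^\circ\|_2)$. For fixed $z$, the variable $\sqrt Na^Tz$ is subgaussian with parameter $B\|z\|$. Moreover, $\mathbb Ee^{L\|a\|^2}$ is bounded for large $N$. Write the last product as a double average and apply Hölder's inequality in $a$. This bounds its conditional expectation by $LN^{-3}\exp(L\|\mathcal A^\circ\|_2^2)$. By Lemma 2.2(b), the exponential has bounded expectation for large $N$.

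For $r'(j)$, set column $j$ to zero and omit the term $\|r'(j)\|^2$ from $h^\circ$. The same argument applies because $\sqrt N\|x(j)\|$ and $\sqrt N\|s(j)\|$ are at most $\Lambda$. This proves (18).

*Step 3: Exchanging entries.* Let $\partial$ denote differentiation with respect to the entry $\sqrt N\mathcal A_{ij}$, where $i\notin\mathcal I$ and $j\notin\mathcal J$. For $g=Nh$ we have
$$|\partial g|\le2\Lambda\big(\|r(i)\|+\|r'(j)\|\big),\qquad|\partial^2g|\le4\Lambda^2/N,\qquad\partial^3g=0.$$
Furthermore,
$$N\partial^3f=\beta^2\big\langle(\partial g-\langle\partial g\rangle)^3\big\rangle-3\beta\big\langle(\partial g-\langle\partial g\rangle)\,\partial^2g\big\rangle.$$
So (18) gives $\mathbb E|\partial^3f|^2\le LN^{-5}$.

Replace the entries outside the rows $\mathcal I$ and columns $\mathcal J$ by normal ones, one at a time. In each exchange, expand $f$ to second order around the value zero of that entry. The first two moments agree, so only the integral remainders differ. These involve $\partial^3f$ at matrices in which the entry is multiplied by a fixed number in $[0,1]$, and (18) covers such matrices. By the Cauchy–Schwarz inequality, each exchange alters $\mathbb Ef$ by at most $LN^{-5/2}$. Hence
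$$\mathbb EH(\mathcal A)\ge3\gamma/8-LN^{-1/2}.$$

*Step 4: Concentration.* We have $H\le2R^2(1+\|\mathcal A\|_2^2)$. So there is $L_0=L_0(R,B)$ such that $\tilde H=\min\{H(\mathcal A),L_0\}$ has mean at least $\gamma/4$ for large $N$.

If $H\ge L_0$, no change of an entry increases $\tilde H$. Otherwise fix a minimizer $\xi$. Changing $\mathcal A_{ij}$ by $t$, where $|t|\le2B/\sqrt N$, increases $\tilde H$ by at most
$$2|t|\big(\|r(i)\|\|x(j)\|+\|y(i)\|\|r'(j)\|\big)+t^2\big(\|x(j)\|^2+\|y(i)\|^2\big).$$
The squares of these bounds sum to at most $L_1/N$, where $L_1=L_1(R,B)$. Lemma 2.2(c) gives $\mathbb P(H<\gamma/8)\le e^{-c_1N}$, with $c_1$ independent of $\Lambda$.

Finally, choose $\Lambda$ so large that there are at most $e^{c_1N/2}$ classes, and take a union bound. □

To apply Lemma 6.1 we must understand the hybrid matrices. We begin with their non-Gaussian rows.

**Lemma 6.2** *For every $K$ there are $K'$ and $\varepsilon>0$, depending only on $K$ and $B$, with the following property for large $n$. Let $(\mathcal G,Z)$ be a fixed $K$-nondegenerate pair. Let $\mathcal B$ have at most $\varepsilon N$ rows and bounded entries as in (A3). Then $\big(\binom{\mathcal G}{\mathcal B},Z\big)$ is $K'$-nondegenerate with probability at least $0.98$.*

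**Proof.** Inequality (8) survives the addition of rows, and $\|\mathcal B\|_2\le L$ w.o.p. It remains to prove (9). Let $P_+$ be the projector for the threshold $1/K$. Put $\mathcal U=\{U\mid UP_+=0\}$, and let $\mathcal Q$ project onto $(\mathcal U+\operatorname{range}\mathcal G^T)^\perp$.

By (9), $\operatorname{rank}P_+>n/K$. Remove $\lfloor n/K\rfloor$ dimensions from $P_+$ to obtain a projector $P'$. Again by (9), $\operatorname{range}\mathcal G^T$ meets $\{Y\mid YP'=0\}$ only in 0. The latter space has dimension at least $\dim\mathcal U+N(\lfloor n/K\rfloor)$. So $\operatorname{rank}\mathcal Q\ge\mu N$ with $\mu=1/(2K^2)$.

For a unit vector $z$, the coordinates of $\sqrt N\mathcal B^Tz$ are independent, centered, and subgaussian, with variance 1. By the Hanson–Wright inequality, $\|\mathcal Q\mathcal B^Tz\|^2$ is within $\mu/4$ of $\operatorname{rank}\mathcal Q/N$ w.o.p. For small $\varepsilon$, a union bound over a $\frac14$-net of size at most $9^{\varepsilon N}$ shows that, w.o.p.,

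$$\|\mathcal Q\mathcal B^Tz\|^2\ge\tfrac\mu2\|z\|^2\qquad\forall\,z.\tag{19}$$

Let $0<\eta\le1/K$. By Lemma 2.2(b), (7), and Markov's inequality, with probability at least $0.99$,

$$\|\mathcal B\mathcal QV\|\le L(\sqrt\eta+\sqrt\varepsilon)\|V\|\qquad\text{whenever }\operatorname{rank}V\le2\eta n.\tag{20}$$

Now let $Y=\mathcal G^Ty+\mathcal B^Tz$ and $d=\varrho_{\eta n}(YP_+)$. By (9), $\|y\|\le L(d+\|z\|)$. Write $Y=U+V+E$ as in Lemma 2.1. Then $\|V\|\le\|Y\|+2d\le L(d+\|z\|)$, and $\mathcal Q\mathcal B^Tz=\mathcal Q(V+E)$. Therefore (19) and (20) give
$$\tfrac\mu2\|z\|^2\le z^T\mathcal B\mathcal Q(V+E)\le L(\sqrt\eta+\sqrt\varepsilon)\|z\|(d+\|z\|)+L\|z\|d.$$
Here $L$ does not depend on $\eta$ or $\varepsilon$. Choosing both small yields $\|z\|\le Ld$, and then $\|y\|\le Ld$. □

For a matrix $\mathcal M$, let $F_{\mathcal M}(Z,\lambda)=(\mathcal Mu(Z),\mathcal M^T\lambda+v(Z))$ be the map (3) of the program generated by $\mathcal M,\bar X,\bar S$.

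**Lemma 6.3** *There are constants $K_1,L_1$ such that the following holds for every sufficiently small $\varepsilon>0$, all large $n$, and all $|\mathcal I|,|\mathcal J|\le\varepsilon N$. The matrix $\mathcal M=\mathcal A^{\mathcal I\mathcal J}$ can be coupled with the solution $Z^g$ of a Gaussian program with $m-|\mathcal I|$ constraints so that, with probability at least $0.9$, the pair $(\mathcal M,Z^g)$ is $K_1$-nondegenerate and $\|F_{\mathcal M}(Z^g,\lambda)\|\le L_1\sqrt{\varepsilon n}$ for some $\lambda$.*

**Proof.** Let $\mathcal B$ consist of the rows $\mathcal I$ of $\mathcal M$. Write the other $m'=m-|\mathcal I|$ rows as $(E\ \ \Xi)$, where $E$ holds the columns $\mathcal J$ and $\Xi$ is Gaussian. Let $E'$ be an independent Gaussian matrix with the same size and variances as $E$.

By Lemma 2.2(b), the singular values of $E$ and $E'$ are within $L\sqrt\varepsilon$ of $\sqrt{m'/N}$ w.o.p. Their polar decompositions then provide an orthogonal matrix $O=O(E,E')$ with $\|E-OE'\|_2\le L\sqrt\varepsilon$. Conditioning on $E$ and $E'$ shows that $\mathcal G=(E'\ \ O^T\Xi)$ is Gaussian. Moreover, $O\mathcal G$ is independent of $\mathcal B$, and
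$$\Big\|\mathcal M-\binom{O\mathcal G}{\mathcal B}\Big\|_2\le L\sqrt\varepsilon.$$

Let $(Z^g,\lambda^g)$ solve the program generated by $O\mathcal G$. The factor $O$ affects neither $Z^g$ nor Definition 3.1. Theorem 5.4 (with $\delta/2$), Lemma 6.2, and Lemma 3.2 therefore give the first assertion.

For the second, extend $\lambda^g$ by zeros. We have $\|u(Z^g)\|,\|\lambda^g\|\le L\sqrt n$ w.o.p., and $\mathbb E\|\mathcal Bu\|^2\le\varepsilon\|u\|^2$ for fixed $u$. Markov's inequality completes the proof. □

We can now prove the main result.

**Theorem 6.4** *Assume (A1)–(A3). There are constants $c,r,\kappa,K,L>0$, depending only on $\delta,\theta,B$, such that the following statements hold with probability at least $1-e^{-cn^2}$ for $n\ge L$.*

*(a) The optimality conditions (1) have exactly one solution, and $(\mathcal A,X^*-S^*)$ is $K$-nondegenerate. In particular, the solution is AHO- and KN-nondegenerate.*

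*(b) Every program whose data satisfy (10) has exactly one solution, and this solution is AHO- and KN-nondegenerate. It lies in the ball of radius $r\sqrt n$ around $(Z^*,\lambda^*)$, on which the map (3) of that program has a $\kappa$-Lipschitz inverse.*

*(c) Iteration (11) satisfies $\|(X^\ell,\lambda^\ell)-(X^*,\lambda^*)\|\le L(1-c)^\ell\sqrt n$ for all $\ell$.*

**Proof.** By Theorem 3.4, Corollary 3.5, and Theorem 5.4, only $K$-nondegeneracy in the bounded case remains to be shown. We may assume $\|\mathcal A\|_2\le L$.

Put $k=n/(2K_1)$. For projectors $P_-,P_+$, let $\mathcal T(P_-,P_+)$ be the set of unit vectors $(Y,y,Y')\in\mathcal S^n\times\mathbb R^m\times\mathcal S^n$ with $\operatorname{rank}(YP_-)\le k$ and $\operatorname{rank}(Y'P_+)\le k$. Write $\mathcal T(Z)$ for this set when $P_\pm$ are the projectors of $Z$ for the threshold $1/(2K_1)$. Note that $\mathcal T(I,I)\subseteq\mathcal T(Z)$.

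Suppose that $(\mathcal M,Z)$ is $2K_1$-nondegenerate. On $\mathcal T(Z)$ we then have
$$\|Y\|\le2K_1\|\mathcal MY\|,\qquad\|y\|\le2K_1\|\mathcal M^Ty+Y'\|,\qquad\|Y'\|\le\|\mathcal M^Ty+Y'\|+2K_1\|y\|.$$
It follows that

$$\|\mathcal MY\|^2+\|\mathcal M^Ty+Y'\|^2\ge(9K_1^2)^{-2}\qquad\text{on }\mathcal T(Z).\tag{21}$$

*Step 1: The solutions are bounded.* By Lemma 6.3 and (21), Lemma 6.1 applies to $T=\{0\}\times\mathcal T(I,I)$. Hence, w.o.p.,
$$\|\mathcal AV\|\ge c\|V\|\quad\text{and}\quad\|\mathcal A^Ty-V\|\ge c\|(y,V)\|\qquad\text{whenever }\operatorname{rank}V\le k.$$
Every $Y\in\mathcal S^n$ is within $\|Y\|_*/\sqrt k$ of a symmetric matrix of rank at most $k$. So $\|Y\|\le L\|Y\|_*/\sqrt n$ for all $Y\in\mathcal N\cup\mathcal N^\perp$. Taking $V=0$ also gives $\|\mathcal A^Ty\|\ge c\|y\|$. By (5), there is a constant $R\ge1$ such that, w.o.p., all solutions satisfy $\|(Z^*,\lambda^*)\|\le R\sqrt n$.

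*Step 2: There are no witnesses at a solution.* Let $T$ consist of the tuples
$$\Big(\frac{u(Z)}{\sqrt n},\frac\lambda{\sqrt n},\frac{v(Z)}{\sqrt n};\ Y,y,Y'\Big),\qquad\|(Z,\lambda)\|\le R\sqrt n,\quad(Y,y,Y')\in\mathcal T(Z).$$
For such a tuple, $h(\mathcal M,\cdot)$ equals $\|F_{\mathcal M}(Z,\lambda)\|^2/n$ plus the left-hand side of (21). On the event of Lemma 6.3, Lemma 3.3 gives

$$\|Z-Z^g\|\le24RK_1^6\big(\|F_{\mathcal M}(Z,\lambda)\|+L_1\sqrt{\varepsilon n}\big).\tag{22}$$

Choose $\varepsilon$ and $c_1$ so small that the right-hand side is at most $\sqrt n/(12K_1^4)$ whenever $\|F_{\mathcal M}(Z,\lambda)\|\le c_1\sqrt n$. In that case Lemma 3.2 shows that (21) holds. So in all cases
$$H_T(\mathcal M)\ge\min\{c_1^2,(9K_1^2)^{-2}\}.$$
By Lemma 6.1, $H_T(\mathcal A)\ge c$ w.o.p. Since $F_{\mathcal A}$ vanishes at a solution,

$$\|\mathcal AY\|^2+\|\mathcal A^Ty+Y'\|^2\ge c\qquad\text{on }\mathcal T(Z^*).\tag{23}$$

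*Step 3: Conclusion.* Let $P_\pm$ be the projectors defining $\mathcal T(Z^*)$. By Lemma 2.1, every $Y\in\mathcal S^n$ is within $2\varrho_{k/2}(YP_\pm)$ of a symmetric matrix $\tilde Y$ with $\operatorname{rank}(\tilde YP_\pm)\le k$. For the minus sign, apply (23) to a multiple of $(\tilde Y,0,0)$. For the plus sign and $Y=\mathcal A^Ty$, apply it to a multiple of $(0,y,-\tilde Y)$. This gives (8) and (9) for a large constant $K$. □

Since $\|\mathcal A\|_2\le K$ and $\|b\|,\|C\|\le K\sqrt n$, condition (10) admits all perturbations up to a fixed relative size.

## 7 The Spectrum of the Solution and the KSS-Nondegeneracy Condition

We finally specialize to $\bar X=\bar S=I$. Let $\xi$ now denote a random variable with the semicircle density $\frac1{2\pi}\sqrt{4-t^2}$ on $[-2,2]$. For $\nu\in(0,1)$, define $\varphi\in(0,\pi)$, $a$, and $e_\pm$ by
$$\nu=\frac8{3\pi}\int_0^\varphi\sin^4t\,dt,\qquad a=2\cos\varphi,\qquad e_\pm=\mathbb E(\xi-a)_\pm.$$
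Let $\Psi_\nu$ be the distribution of
$$\frac{(\xi-a)_+}{e_++\sqrt{e_+e_-}}-\frac{(\xi-a)_-}{e_-+\sqrt{e_+e_-}}.$$
We write $\Psi(Z)$ for the empirical eigenvalue distribution of $Z$, and $W_2$ for the quadratic Wasserstein distance. By the Hoffman–Wielandt inequality,

$$W_2\big(\Psi(Z),\Psi(Z')\big)\le\|Z-Z'\|/\sqrt n.\tag{24}$$

**Theorem 7.1** *Assume (A1)–(A3) with $\bar X=\bar S=I$, and let $m/N\to\nu\in(0,1)$ as $n\to\infty$. Then the following limits hold in probability.*

*(a) $W_2\big(\Psi(X^*-S^*),\Psi_\nu\big)\to0$.*

*(b) $\operatorname{rank}X^*/n\to\frac2\pi\int_0^\varphi\sin^2t\,dt$, and $(\operatorname{rank}X^*+\operatorname{rank}S^*)/n\to1$. The optimal value satisfies $C\bullet X^*/n\to\sqrt{e_+}/(\sqrt{e_+}+\sqrt{e_-})$.*

*(c) The smallest eigenvalue of $X^*+S^*$ and the smallest singular value of the matrix (6) tend to zero. So does the distance from $(b,C)$ to data for which, with the same $\mathcal A$, KSS-nondegeneracy fails.*

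**Proof.** (a) Consider first the Gaussian case, with the balanced scaling $\tau$ of Section 5. Let $\omega$ be a uniform direction and fix $t>0$. Wigner's theorem, (24), and concentration on the sphere show that $\Psi(\sqrt n\,\omega)$ is within $t$ of the semicircle law w.o.p. By (15), the same holds for $\omega_\tau$. Hence there are events of probability tending to one on which $\mathcal E_0$ holds and this distance tends to zero uniformly.

Take any sequence of realizations in these events. Pass to a subsequence along which $\tau$ and $r_\tau/\sqrt n$ converge to positive limits, denoted by $\tau$ and $\sigma$. Since $Z_\tau=(1-\tau)I+r_\tau\omega_\tau$, its spectrum converges in $W_2$ to the law of $\sigma(\xi-a')$, where $a'=(\tau-1)/\sigma$.

Put $w=r_\tau\omega_\tau$. Balancedness gives $(X^*-I)\bullet w=\|X^*-I\|^2=(\nu+o(1))\|w\|^2$. In the limit,
$$\mathbb E\,[\xi(\xi-a')_+]=\nu.$$
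The left-hand side is 0 for $a'\ge2$ and 1 for $a'\le-2$. For $a'=2\cos t$, its derivative with respect to $t$ is
$$2\sin t\ \mathbb E[\xi1_{\xi>a'}]=\tfrac8{3\pi}\sin^4t.$$
Hence $a'=a$.

Next, (4) reads $\operatorname{tr}X^*+\operatorname{tr}S^*=n$. Together with $e_--e_+=a$, this gives
$$\sigma e_++\sigma e_-/\tau=1,\qquad\sigma(e_--e_+)=\tau-1.$$
The only positive solution is $\tau=\sqrt{e_-/e_+}$ and $\sigma=1/(e_++\sqrt{e_+e_-})$. Thus every subsequential limit of $\Psi(Z^*)$ equals $\Psi_\nu$.

Now consider the bounded case, and fix $t>0$. The distribution $\Psi_\nu$ depends continuously on $\nu$. So the Gaussian case shows that, for small $\varepsilon$ and large $n$, the matrix $Z^g$ of Lemma 6.3 satisfies $W_2(\Psi(Z^g),\Psi_\nu)\le t$ with probability at least $0.9$, uniformly in $|\mathcal I|\le\varepsilon N$.

Let $R$ be as in the proof of Theorem 6.4. Let $T$ consist of the tuples $(u(Z),\lambda,v(Z);0,0,0)/\sqrt n$ with
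$$\|(Z,\lambda)\|\le R\sqrt n\qquad\text{and}\qquad W_2(\Psi(Z),\Psi_\nu)\ge2t.$$
By (22) and (24), the hypothesis of Lemma 6.1 holds for small $\varepsilon$ and $\gamma$. So, w.o.p., no solution gives a tuple in $T$. Since the solution has norm at most $R\sqrt n$ w.o.p., this proves (a).

(b) This follows from (a), because $\Psi_\nu$ has no atom at zero and $\mathbb P(\xi>a)=\frac2\pi\int_0^\varphi\sin^2t\,dt$.

(c) Since $|a|<2$, the point zero lies in the support of $\Psi_\nu$. So $Z^*$ has an eigenvalue $z\to0$. Let $x$ be a corresponding unit eigenvector. Then $|z|$ is an eigenvalue of $X^*+S^*$, and the transpose of (6) maps the unit vector $(0,0,xx^T)$ to a vector of norm $|z|$.

Finally, $Z^*-zxx^T$ solves a program in which $b$ or $C$ has been changed by at most $K|z|$. This solution is not strictly complementary, so it is not KSS-nondegenerate. □

## 8 Final Remarks

Under (A1)–(A3), the AHO- and KN-nondegeneracy conditions hold with overwhelming probability and with a margin independent of the dimension, even for discrete data. For $\bar X=\bar S=I$, the margin of the KSS condition tends to zero. In this model, convergence theories that avoid strict complementarity, such as that of [13], are therefore the ones whose nondegeneracy hypothesis holds uniformly.

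Theorem 6.4(b) has no counterpart for linear programs. With $N$ variables, deleting the smallest positive entry of a nondegenerate solution $(x^*,s^*)$ makes it degenerate, and that entry is at most $N^{-1/2}\|(x^*,s^*)\|$. The difference enters through Lemma 5.3, since for linear programs all eigenvalues of $D$ are 0 or 1.

Two questions remain open. First, we have not proved that strict complementarity holds with high probability for discrete data; for Gaussian data it holds almost surely by Lemma 4.1. Second, Theorem 4.2 is valid for all $1\le m\le N-1$, but Theorems 6.4 and 7.1 require $m/N$ to stay away from 0 and 1. For small $m/N$, formula (2) suggests a rank of order $n(m/N)^{3/5}$. We have not proved this when $m=o(N)$.
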